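\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}

\floatstyle{ruled}
\newfloat{Algorithm}{thp}{alg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\renewcommand{\u}{\mathbf{u}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Attribute Efficient Regression in Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\ell_1$-constrained linear regression when the learner may view only
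$k$ of the $d$ attributes of each training example. The best known algorithms
revise their choice of attributes after every example. We give a linear-time
algorithm that places its requests in $R$ batches and, from $m$ examples,
attains excess risk $\tilde O(\sqrt{d/(km)}+1/R^3)$ with high probability. It
reaches the rate of Hazan and Koren in about $(km/d)^{1/6}$ rounds instead of
$m$, and it improves that rate by a factor of up to $\sqrt k$ when the best
predictor has small risk. We prove that the worst-case trade-off between examples
and rounds is optimal, up to logarithmic factors, for every $R$ and every $m$
between $d/k$ and $(d/k)^2$.
\end{abstract}

\section{Introduction}
Consider a clinical study that aims to predict a condition from a long list of
laboratory tests, where each volunteer consents to only a few of them.
\citet{CSS10} showed that a good linear predictor can still be learned, and that
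it helps to choose the tests in the light of earlier results. However, their
algorithm needs the results of one volunteer before it can order tests for the
next. A real study runs in a small number of stages, and all the tests of a stage
are ordered together. How many stages are needed to obtain the full benefit of
choosing the tests actively?

We show that in high dimension the answer is $\epsilon^{-1/3}$, up to logarithmic
factors, where $\epsilon$ is the desired excess risk. With this many rounds,
$\tilde O(d/(k\epsilon^2))$ examples suffice when $k$ out of $d$ attributes are
viewed. With fewer rounds, every learner needs $\Omega(d^2/k^2)$ examples. Our
upper bound strengthens the main theorem of \citet{CSS10}, and its later
improvement by \citet{HK12}, in three ways: it uses far fewer rounds, it has a
smaller leading term, and it holds with high probability.

The idea is to let a gradient algorithm forecast its own trajectory, and to
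request in one batch the attributes it would need along the forecast. The forecast
may fail, in which case the rest of the batch is wasted. We show that the
algorithm makes extra progress whenever it drifts away from the forecast, so
failures cannot be frequent.

\subsection{Related Work}
The model goes back to \citet{BD98}. For attributes and targets in $[-1,1]$,
Theorem~2 of \citet{CSS10} bounds the expected excess risk of their AER algorithm,
against any $\w^\star$ with $\|\w^\star\|_1\le B$ and $\|\w^\star\|_2\le B_2$, by
\begin{equation}\label{eq:css}
O\left(\frac{d\,(B+1)B_2}{\sqrt k}\sqrt{\frac{\ln m}{m}}\right).
\end{equation}
\citet{HK12} allowed targets in $[-B,B]$ and used the exponentiated gradient (EG)
update of \citet{KW97} to obtain the expected excess risk
\begin{equation}\label{eq:hk}
O\left(B^2\sqrt{\frac{d\ln d}{km}}\right).
\end{equation}
To our knowledge this is the best published distribution-free bound. They left
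high-probability guarantees open. \citet{KS15} refined \eqref{eq:hk} in terms of
the second moments of the attributes, and \citet{BHK16} proved limits on the
attainable precision for other losses and for $k=1$. The algorithms behind
\eqref{eq:css}, \eqref{eq:hk} and this refinement use one round per example.

Limited adaptivity has been studied for bandits, also with clinical trials in mind
\citep{PRCS16}. In smooth stochastic optimization, the usual way to save rounds is
to combine mini-batches with acceleration \citep{Lan12,DGSX12}. In our problem
this leads to order $\epsilon^{-1/2}$ rounds.

The exponent we obtain has recently appeared in models with exact oracles.
\citet{KOS26} solve $\ell_2$--$\ell_1$ matrix games with
$\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching a lower bound of
\citet{KoS24}. For a consistent linear system, this corresponds to a squared
residual of $\tilde O(1/R^3)$ after $R$ products. \citet{Ouyang26} minimizes
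convex quadratics over the $\ell_1$ ball at rate $1/R^3$ from exact gradients.
That bound is proportional to the Euclidean smoothness constant, which here may be
of order $d$. These results do not address sampling noise or partially observed
examples.

Our algorithm borrows several ideas. Reweighting queries made in advance, so as to
simulate many stochastic gradient steps in one round, is the principle of the
ReSQue method of \citet{Resque23}, which works with Gaussian densities in a
Euclidean ball. Charging short steps to the movement of the iterates is familiar
from \citet{MS13} and \citet{Ball20}. It is also used by \citet{KOS26}, together
with multiplicative stability on the simplex. Evaluating gradients at a mixture of
the iterate and a fixed anchor follows \citet{AZ17} and \citet{ZSC18}, and
predicting gradients from past ones is standard in optimistic online learning
\citep{RS13}. The dependence on the optimal risk comes from a self-bounding
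argument as in \citet{SST10}. Our lower bound on rounds hides the chain-shaped
quadratic of \citet{Nesterov04} in a pointer-chasing problem \citep{NW93}.

\section{Main Results}
Examples $(\x,y)\in\reals^d\times\reals$ are drawn i.i.d.\ from an unknown
distribution $\D$. The risk of $\w\in\reals^d$ is
$L_\D(\w)=\E[(\inner{\w,\x}-y)^2]$, and the benchmark is
\[
L^\star=\min_{\|\w\|_1\le B}L_\D(\w).
\]
We call $\D$ \emph{$B$-bounded} if $\|\x\|_\infty\le1$ and $|y|\le B$ almost
surely. This is the assumption of \citet{HK12}, and it covers that of
\citet{CSS10} when $B\ge1$. Throughout, $2\le k\le d$.

An \emph{$R$-round learner} goes through at most $m$ examples in at most $R$
batches. Each round has two steps:
\begin{itemize}
\item {\bf Request:} Using the earlier rounds and its own random bits, the learner
chooses the size of the batch and, for each example in it, a set of at most $k$
attributes.
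\item {\bf Response:} The learner receives the targets and the requested
attributes of the whole batch.
\end{itemize}
Examples are never revisited. At the end the learner outputs a vector in
$\reals^d$.

\subsection{Baseline Algorithms}
Two standard approaches serve as points of comparison. With a single round, one
can split the attributes into blocks of size about $k/2$, view every pair of blocks
equally often, and minimize the resulting estimate of the risk. Each second moment
is estimated from order $mk^2/d^2$ examples, so the excess risk is
$\tilde O(B^2d/(k\sqrt m))$. This is informative only when $m$ exceeds $(d/k)^2$.

With $R$ rounds, one can spend each batch on estimating one gradient and feed the
estimates to an accelerated method \citep{Lan12}. The resulting guarantee is
$\tilde O(B^2\sqrt{d/(km)}+B^2/R^2)$. To improve the second term, we will extract
from each batch the gradients at many points that are not yet known when the batch
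is requested.

\subsection{Batched Attribute Efficient Regression}
Let $\Delta$ be the probability simplex in $\reals^{2d}$ and let $\bphi=(\x,-\x)$.
A point $\u\in\Delta$ represents the predictor $\w(\u)$ with coordinates
$B(u_i-u_{d+i})$. These predictors form exactly the $\ell_1$ ball of radius $B$,
so our task is to minimize over $\Delta$ the function
\[
f(\u)=\tfrac12\,\E\bigl[(\inner{\u,\bphi}-y/B)^2\bigr]=\frac{L_\D(\w(\u))}{2B^2}.
\]

Put $h=\lfloor k/2\rfloor$ and partition the attributes into
$\kappa=\lceil d/h\rceil\le4d/k$ blocks of size at most $h$. A \emph{sweep with
design $\p\in\Delta$} consists of $\kappa$ examples, one for each block. On each
of them we request the attributes of its block. We also draw fresh indices
$j_1,\dots,j_h$ independently from $\p$ and request
$\phi_{j_1},\dots,\phi_{j_h}$. This makes at most $k$ attributes per example. For
a point $\u\in\Delta$, the sweep defines a vector $\hat\g(\u)\in\reals^{2d}$ by
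\begin{equation}\label{eq:est}
\hat g_i(\u)=-\hat g_{d+i}(\u)=
\Bigl(\frac1h\sum_{r=1}^h\frac{u_{j_r}}{p_{j_r}}\,\phi_{j_r}-\frac yB\Bigr)x_i
\qquad(i\le d),
\end{equation}
computed on the example whose block contains $i$. This is an importance-weighted
form of the estimate of \citet{CSS10}. It is a good estimate of $\nabla f(\u)$
whenever $\u\le3\p$ coordinatewise. Hence the request only requires knowing $\u$
up to a constant factor.

Algorithm~\ref{alg:baer}, called BAER, maintains an EG iterate $\z$ and a weighted
average $\bar\z$ of past iterates, with total weight $A$. It works in $n$ epochs of
two rounds each. The first round estimates the gradient at $\bar\z$. The algorithm
then forecasts its next $b$ iterates as if the gradient were going to stay fixed,
and in the second round it requests one sweep for each forecast. With the responses
in hand, it runs EG for as long as the forecasts remain valid.

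\begin{Algorithm}
\caption{BAER, with parameters $n,b,\lambda$}\label{alg:baer}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$\z=\bar\z=$ the uniform vector in $\Delta$;\quad $A=\min\{1,\lambda\}$\\
{\bf for} each of $n$ epochs\\
\>$a=\sqrt{\lambda A}$;\quad $\eta=a/b$\\
\>{\bf First round:} request $b$ sweeps with design $\bar\z$\\
\>$\tilde\g=$ the average of their estimates $\hat\g(\bar\z)$\\
\>for $t=0,\dots,b-1$, define $\q_t\in\Delta$ by $q_{t,i}\propto z_i\exp(-\eta t\tilde g_i)$\\
\>{\bf Second round:} request sweeps $t=0,\dots,b-1$ with designs $\p_t=(A\bar\z+a\q_t)/(A+a)$\\
\>$t=0$;\quad $\z_0=\z$\\
\>{\bf while} $t<b$ and $\z_t\le3\q_t$\\
\>\>$\u_t=(A\bar\z+a\z_t)/(A+a)$\\
\>\>$\hat\g_t=$ the estimate $\hat\g(\u_t)$ from sweep $t$\\
\>\>define $\z_{t+1}\in\Delta$ by $z_{t+1,i}\propto z_{t,i}\exp(-\eta\hat g_{t,i})$;\quad $t=t+1$\\
\>{\bf end}\\
\>$\tau=t$;\quad discard the unused sweeps\\
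\>$\bar\z=(A\bar\z+\eta\sum_{t<\tau}\z_t)/(A+\eta\tau)$;\quad $A=A+\eta\tau$;\quad $\z=\z_\tau$\\
{\bf end}\\
\textsc{Output:} $\bar\w=\w(\bar\z)$
\end{tabbing}
\end{Algorithm}

The parameters depend on a confidence level $\delta\in(0,1)$ and on a number
$\sigma\in[0,B]$ with $L^\star\le\sigma^2$. One may always take $\sigma=B$, and
$\sigma=1$ is valid if $|y|\le1\le B$. Let $\ell=\ln(32d/\delta)$, $c=1/2304$,
$v=2\sigma^2/B^2+3/h$, and
\begin{equation}\label{eq:par}
n=\min\Bigl\{\Bigl\lfloor\frac R2\Bigr\rfloor,\Bigl\lfloor\frac m{2\kappa}\Bigr\rfloor\Bigr\},\qquad
b=\Bigl\lfloor\frac m{2n\kappa}\Bigr\rfloor,\qquad
\lambda=c\,\min\Bigl\{\frac n\ell,\ \sqrt{\frac{b\ell}{vn^3}},\ \frac b{n\ell}\Bigr\}.
\end{equation}
If $n<\ell^2$, the algorithm simply outputs the zero vector. A sweep costs $O(d)$
arithmetic operations when indices are drawn by the alias method, so the total
cost is $O(km)$.

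\begin{theorem}\label{thm:upper}
Let $\D$ be $B$-bounded with $L^\star\le\sigma^2$, and let $R\ge4\ell^2$. Then BAER
with the parameters \eqref{eq:par} is an $R$-round learner, its output satisfies
$\|\bar\w\|_1\le B$, and with probability at least $1-\delta$,
\[
L_\D(\bar\w)\le L^\star+O\left(
B\sqrt{\Bigl(\sigma^2+\frac{B^2}k\Bigr)\frac{d\,\ell}{km}}
+\frac{B^2d\,\ell^2}{km}+\frac{B^2\ell^2}{R^3}\right).
\]
The constant in the $O(\cdot)$ is absolute.
\end{theorem}

To compare with earlier bounds, take $\sigma=B$ and $m\ge(d/k)\ell^3$. The second
term is then dominated by the first. So is the third, for some
\[
R=O\bigl(\ell^2+\sqrt\ell\,(km/d)^{1/6}\bigr).
\]
This gives a high-probability version of \eqref{eq:hk} with roughly the sixth root
of the number of rounds. It also implies \eqref{eq:css}.\footnote{Assume
$B,B_2\ge1$, as \citet{CSS10} do in their comparisons, and $m\ge d^2/k$, since
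otherwise the zero vector satisfies \eqref{eq:css}. Use $\delta=1/m$ and the radius
$\min\{B,\sqrt d\,B_2\}$. This ball contains $\w^\star$, its squared radius is at
most $\sqrt d\,BB_2$, and $\ell=O(\ln m)$.}

For smaller $\sigma$, the leading term improves on \eqref{eq:hk} by a factor of
order $\min\{B/\sigma,\sqrt k\}$. In the original setting of \citet{CSS10}, where
$|y|\le1$, this factor is $\min\{B,\sqrt k\}$ and requires no additional
assumption.

\subsection{Lower bounds}
The next theorem shows that the term $1/R^3$ is unavoidable. Both lower bounds
below allow randomization, unlimited computation and outputs of any norm.

\begin{theorem}\label{thm:rounds}
Let $R\le d/128$. For every $R$-round learner there is a $B$-bounded distribution
on which its output $\hat\w$ satisfies
\[
\E[L_\D(\hat\w)]-L^\star\ \ge\ \frac{B^2}{2^{13}R^3}\,
\min\Bigl\{1,\frac{d^2}{2^{14}k^2m}\Bigr\}.
\]
\end{theorem}

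For $B=1$, Theorems~\ref{thm:upper} and~\ref{thm:rounds} exhibit a threshold in
high dimension. With fewer than a small constant times $\epsilon^{-1/3}$ rounds,
excess risk $\epsilon$ requires $\Omega(d^2/k^2)$ examples. With
$O(\ell^2+(\ell^2/\epsilon)^{1/3})$ rounds, $\tilde O(d/(k\epsilon^2))$ examples are
enough.

To state the full trade-off we also need a bound that does not depend on $R$. It
follows by a standard argument from many copies of the instance used in Theorem~3
of \citet{CSS10}.

\begin{theorem}\label{thm:samples}
Let $d\ge200$ and $d/k\le m\le(d/k)^2$. For every learner, with any number of
rounds, there is a $B$-bounded distribution on which
$\E[L_\D(\hat\w)]-L^\star\ge\frac3{1000}B^2\sqrt{d/(km)}$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $d\ge200$, $d/k\le m\le(d/k)^2$ and $R\ge1$. The minimax expected excess risk
of $R$-round learners over $B$-bounded distributions equals
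\[
B^2\left(\sqrt{\frac d{km}}+\frac1{R^3}\right)
\]
up to a factor polylogarithmic in $d$.
\end{corollary}

The range of $m$ starts where learning first becomes possible and ends where a
single round first gives a nontrivial guarantee.

\section{Proof Sketch of Theorem~\ref{thm:upper}}
We describe the main steps here and give full proofs in the appendix. Let
$F=f-\min_\Delta f$ and $\|\u\|_\Sigma^2=\E[\inner{\u,\bphi}^2]$.

The usual analysis of EG bounds $A\,F(\bar\z)$ by $O(\ell)$. Since $f$ is
quadratic, the convexity inequality used in that analysis has an explicit
remainder. Keeping it gives
\[
A\,F(\bar\z)+\sum_{\text{past epochs}}P\ \le\ 2\ell,
\qquad\text{where an epoch contributes}\quad
P=\frac A{2b}\sum_{t<\tau}\|\u_t-\bar\z\|_\Sigma^2 .
\]

The same seminorm controls the forecast, because
$\|\nabla f(\u_t)-\nabla f(\bar\z)\|_\infty\le\|\u_t-\bar\z\|_\Sigma$. Unless the
sampling noise is unusually large, the forecast can fail only if
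$\eta\sum_t\|\u_t-\bar\z\|_\Sigma$ exceeds a constant. By Cauchy--Schwarz, such an
epoch has $P=\Omega(A/a^2)=\Omega(1/\lambda)$. There are therefore only
$O(\lambda\ell)$ failures of this kind, and for $\lambda$ a small multiple of
$n/\ell$ at least half of the epochs run to completion.

A completed epoch adds $\sqrt{\lambda A}$ to $A$, so $A$ grows to order
$\lambda n^2$. The final error is $O(\ell/(\lambda n^2))=O(\ell^2/n^3)$. The other
two restrictions on $\lambda$ in \eqref{eq:par} keep the noise small, and they
produce the other two terms of the theorem.

\section{Discussion and Extensions}
We have shown that the benefit of choosing attributes actively can be obtained in
about $\epsilon^{-1/3}$ rounds, by an algorithm whose running time is linear in
the attribute budget $km$, and that in high dimension fewer rounds do not suffice.

Several questions remain. For $m$ much larger than $(d/k)^2$,
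Theorems~\ref{thm:upper} and~\ref{thm:rounds} still hold but no longer match. Our
lower bounds concern the worst case $\sigma=B$, so they do not show that the
dependence on $\sigma$ is optimal. We have not optimized the constants or the
logarithmic factors. Finally, in our protocol the attributes of an example are
requested together. Theorem~\ref{thm:rounds} does not cover learners that may
choose them one after another within a single round.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
Dividing $y$, $\w$ and $\sigma$ by $B$, we may assume $B=1$. The algorithm uses
$2n\le R$ rounds and $2nb\kappa\le m$ examples. If $n<\ell^2$, then
$\lfloor m/(2\kappa)\rfloor<\ell^2$ because $R\ge4\ell^2$. In that case
$m\le16d\ell^2/k$, and the theorem holds since $L_\D(\mathbf 0)\le1$. From now on
$n\ge\ell^2$.

We use two martingale inequalities. By Ville's inequality, a nonnegative
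supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at
most $\delta$. By the inequality of \citet{Freedman75}, if a martingale starts at
$0$, has increments bounded by $\rho$ in absolute value, and has conditional
variances summing to at most $W$, then its final value $M$ satisfies
\begin{equation}\label{eq:freedman}
\prob[|M|\ge s]\le2\exp\Bigl(-\frac{s^2}{2W+2\rho s/3}\Bigr).
\end{equation}

Let $\u^\star$ minimize $f$ over $\Delta$, so that $F=f-f(\u^\star)$. For all
$\u,\u'$,
\begin{align}
\inner{\nabla f(\u),\u-\u'}&=F(\u)-F(\u')+\tfrac12\|\u-\u'\|_\Sigma^2,\label{eq:quad}\\
\|\nabla f(\u)-\nabla f(\u')\|_\infty&\le\|\u-\u'\|_\Sigma\le\|\u-\u'\|_1.\label{eq:lip}
\end{align}
The first is Taylor's formula for a quadratic. The second follows from
$\nabla f(\u)-\nabla f(\u')=\E[\inner{\u-\u',\bphi}\bphi]$ and
$\|\bphi\|_\infty\le1$. Define $V(\u)=2f(\u)+3/h$. Since
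$f(\u)\le2f(\u')+\|\u-\u'\|_\Sigma^2$ and $f(\u^\star)\le\sigma^2/2$, we have
\begin{equation}\label{eq:var}
V(\u)\le v+4F(\u')+2\|\u-\u'\|_\Sigma^2 .
\end{equation}

\begin{lemma}\label{lem:sweep}
Fix $\u,\p\in\Delta$ with $\u\le3\p$. The estimate $\hat\g=\hat\g(\u)$ from a
sweep with design $\p$ satisfies $\E[\hat\g]=\nabla f(\u)$,
$\|\hat\g\|_\infty\le4$, and $\E[\hat g_i^2]\le V(\u)$ for all $i$.
\end{lemma}
\begin{proof}
Given the example, the $h$ summands in \eqref{eq:est} are independent and bounded
by $3$ in absolute value. Each has mean $\inner{\u,\bphi}$ and second moment at
most $\sum_{j:p_j>0}u_j^2/p_j\le3$. So the expression in parentheses is bounded by
$4$, has conditional mean $\inner{\u,\bphi}-y$, and has conditional variance at
most $3/h$. Multiply by $x_i\in[-1,1]$ and average over the example.
\end{proof}

We reveal the sweeps one at a time, in the order in which they are processed.
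Given the earlier rounds, the sweeps of a round are independent. The design
$\p_t$, the point $\u_t$, and the decision to execute step $t$ depend only on the
sweeps before sweep $t$. If the step is executed, then $\z_t\le3\q_t$ and hence
$\u_t\le3\p_t$. Thus Lemma~\ref{lem:sweep} applies, conditionally on the past, to
every estimate that the algorithm uses.

Let $A_j$ and $\bar\z_j$ be the values at the start of epoch $j$, with index $n+1$
for the final values. Within an epoch we drop the index, and $A,\bar\z$ denote the
values at its start. We have $\sqrt{A_1}\le\sqrt\lambda$ and
$\sqrt{A_{j+1}}\le(A_j+\sqrt{\lambda A_j})^{1/2}\le\sqrt{A_j}+\sqrt\lambda/2$.
Therefore, in every epoch,
\begin{equation}\label{eq:step}
a\le\lambda n\qquad\text{and}\qquad\eta\le\lambda n/b\le c/\ell\le1/16 .
\end{equation}
Let $P_j$ be the value of $\frac A{2b}\sum_{t<\tau}\|\u_t-\bar\z\|_\Sigma^2$ in
epoch $j$.

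\begin{lemma}\label{lem:potential}
With probability at least $1-\delta/2$, for all $j\le n+1$,
\[
A_jF(\bar\z_j)+\sum_{s<j}P_s\le2\ell .
\]
\end{lemma}
\begin{proof}
Consider an executed step and put
$Z_i=\eta(\inner{\hat\g_t,\u^\star}-\hat g_{t,i})$. The EG update gives
\[
\exp\bigl(\KL(\u^\star\|\z_{t+1})-\KL(\u^\star\|\z_t)\bigr)=\sum_iz_{t,i}\,e^{Z_i}.
\]
By Lemma~\ref{lem:sweep}, $|Z_i|\le8\eta\le1$, and the conditional second moment
of $Z_i$ is at most $4\eta^2V(\u_t)$. Since $e^Z\le1+Z+Z^2$ for $|Z|\le1$, the
conditional expectation of the right-hand side is at most $1-r_t\le e^{-r_t}$,
where
\[
r_t=\eta\inner{\nabla f(\u_t),\z_t-\u^\star}-4\eta^2V(\u_t)
\]
is determined by the past. Hence $\exp(\KL(\u^\star\|\z)+\sum r_t)$ is a
supermartingale, where $\z$ is the current iterate and the sum is over all steps
executed so far, in all epochs. Its initial value is at most $2d$. By Ville's
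inequality and $\KL\ge0$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:ville}
\sum r_t\le\ln(4d/\delta)\quad\text{at all times.}
\end{equation}

We now bound $r_t$ from below. The definition of $\u_t$ gives
\[
\eta(\z_t-\u^\star)=\frac Ab(\u_t-\bar\z)+\eta(\u_t-\u^\star).
\]
Apply \eqref{eq:quad} to both terms. By \eqref{eq:var} with $\u'=\u^\star$ and by
\eqref{eq:step}, we also have
$4\eta^2V(\u_t)\le4\eta^2v+\frac\eta2\|\u_t-\u^\star\|_\Sigma^2$. It follows that
\begin{equation}\label{eq:rt}
r_t\ge\frac{A+a}bF(\u_t)-\frac AbF(\bar\z)+\frac A{2b}\|\u_t-\bar\z\|_\Sigma^2-4\eta^2v .
\end{equation}
The update at the end of epoch $j$ can be written as
\[
A_{j+1}\bar\z_{j+1}=A\Bigl(1-\frac\tau b\Bigr)\bar\z+\frac{A+a}b\sum_{t<\tau}\u_t .
\]
The coefficients on the right are nonnegative and add up to $A_{j+1}$. Summing
\eqref{eq:rt} over the epoch and using the convexity of $F$, we obtain
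\[
\sum_{t<\tau}r_t\ge A_{j+1}F(\bar\z_{j+1})-A_jF(\bar\z_j)+P_j-\frac{4va^2}b .
\]
Sum over epochs and apply \eqref{eq:ville}. We have $A_1F(\bar\z_1)\le1/2$,
because $A_1\le1$ and $\w(\bar\z_1)=\mathbf 0$. By \eqref{eq:step} and
\eqref{eq:par}, the terms $4va^2/b$ add up to at most
$4v\lambda^2n^3/b\le4c^2\ell\le\ell$. Finally, $1/2+\ln(4d/\delta)\le\ell$.
\end{proof}

Next we bound the sampling noise within an epoch. Define
\[
\mathbf M=a\bigl(\tilde\g-\nabla f(\bar\z)\bigr),\qquad
\mathbf M'=\eta\sum_{t<\tau}\bigl(\hat\g_t-\nabla f(\u_t)\bigr).
\]
Call the epoch \emph{noisy} if $AF(\bar\z)\le2\ell$ and
$\max\{\|\mathbf M\|_\infty,\|\mathbf M'\|_\infty\}>1/8$.

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta/2$, at most $n/4$ epochs are noisy.
\end{lemma}
\begin{proof}
Condition on the history before an epoch and assume $AF(\bar\z)\le2\ell$. Each
coordinate of $\mathbf M$ and of $\mathbf M'$ is the final value of a martingale
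with at most $b$ increments, each bounded by $8\eta\le8c/\ell$. Every point $\u$
at which a gradient is estimated in this epoch satisfies
$\|\u-\bar\z\|_\Sigma\le2a/A$, by \eqref{eq:lip}. So by Lemma~\ref{lem:sweep} and
\eqref{eq:var} with $\u'=\bar\z$, the conditional variances sum to at most
\[
\frac{a^2}b\Bigl(v+\frac{8\ell}A+\frac{8a^2}{A^2}\Bigr)
=\frac{a^2v}b+\frac{8\lambda\ell}b+\frac{8\lambda^2}b
\le\frac{c^2\ell}n+\frac{8c}n+\frac{8c^2}{\ell^2}\le\frac{17c}\ell .
\]
The first inequality uses $a\le\lambda n$ and \eqref{eq:par}; for its last term,
multiply the first and third bounds on $\lambda$. The second uses $n\ge\ell^2$. By
\eqref{eq:freedman}, a given coordinate exceeds $1/8$ in absolute value with
probability at most $2\exp(-\ell/(64\cdot36c))=2e^{-\ell}$. Each of the two
vectors has $d$ coordinates up to sign, so the epoch is noisy with probability at
most $4de^{-\ell}=\delta/8$. The lemma follows from Markov's inequality.
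\end{proof}

Call an epoch \emph{complete} if $\tau=b$. The next lemma shows that an incomplete
epoch with little noise has a large value of $P_j$.

\begin{lemma}\label{lem:fail}
If epoch $j$ is incomplete and
$\|\mathbf M\|_\infty,\|\mathbf M'\|_\infty\le1/8$, then $P_j\ge1/(32\lambda)$.
\end{lemma}
\begin{proof}
Let $\boldsymbol\theta=\eta\sum_{t<\tau}(\hat\g_t-\tilde\g)$. Then
$z_{\tau,i}\propto q_{\tau,i}e^{-\theta_i}$, so
$\z_\tau\le e^{2\|\boldsymbol\theta\|_\infty}\q_\tau$. The loop stopped because
$\z_\tau\le3\q_\tau$ failed, and so $\|\boldsymbol\theta\|_\infty>1/2$. On the
other hand,
\[
\boldsymbol\theta=\mathbf M'-\frac\tau b\,\mathbf M
+\eta\sum_{t<\tau}\bigl(\nabla f(\u_t)-\nabla f(\bar\z)\bigr).
\]
By \eqref{eq:lip}, this forces $\eta\sum_{t<\tau}\|\u_t-\bar\z\|_\Sigma>1/4$. The
Cauchy--Schwarz inequality gives
$\sum_{t<\tau}\|\u_t-\bar\z\|_\Sigma^2\ge1/(16\eta^2b)=b/(16a^2)$. Hence
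$P_j\ge A/(32a^2)=1/(32\lambda)$.
\end{proof}

We can now prove the theorem. With probability at least $1-\delta$, the
conclusions of Lemmas~\ref{lem:potential} and~\ref{lem:noise} both hold. Then
every epoch starts with $AF(\bar\z)\le2\ell$, and $\sum_jP_j\le2\ell$. By
Lemma~\ref{lem:fail}, at most $64\lambda\ell\le64cn\le n/4$ epochs are incomplete
without being noisy. So at least $n/2$ epochs are complete.

The weight $A$ never decreases, and a complete epoch replaces it by
$A+\sqrt{\lambda A}$. If $A<\lambda$, this at least doubles $A$. That case
requires $\lambda>1=A_1$, and it occurs in at most
$\lceil\log_2\lambda\rceil\le\lambda\le n/4$ complete epochs. In each of the other
complete epochs $a\le A$, so $\sqrt A$ increases by
$a/(\sqrt{A+a}+\sqrt A)\ge\sqrt\lambda/3$. Thus $A_{n+1}\ge\lambda n^2/144$, and
Lemma~\ref{lem:potential} gives
\[
L_\D(\bar\w)-L^\star=2F(\bar\z_{n+1})\le\frac{576\,\ell}{\lambda n^2}
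=\frac{576}c\max\Bigl\{\frac{\ell^2}{n^3},\ \sqrt{\frac{v\ell}{bn}},\ \frac{\ell^2}{bn}\Bigr\}.
\]
Here $bn\ge m/(4\kappa)\ge km/(16d)$ and $v\le2\sigma^2+9/k$. If
$n=\lfloor R/2\rfloor$, the first entry of the maximum is $O(\ell^2/R^3)$.
Otherwise $b=1$, and the first entry is at most the third. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}
We place the target and the attributes on the cycles of a random permutation, so
that only neighbors are correlated. A good predictor must know the signs of the
correlations along a long path that starts at the target. We show that with few
examples the learner typically discovers only a constant number of steps of this
path per round. The notation below is local to this proof.

\paragraph{The distribution:}
Put $N=d+1$, $T=16R$, $\beta=B/T$ and $\alpha=\min\{1,d^2/(2^{14}k^2m)\}$. Draw a
uniformly random permutation $\pi$ of $\{0,\dots,d\}$ and independent uniform
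signs $s_0,\dots,s_d$. We call $(i,\pi(i))$ an \emph{edge}, with sign $s_i$.

Given $(\pi,s)$, an example is generated as follows. With probability $1-\alpha$
it is \emph{blank}, meaning that $\x=\mathbf 0$ and $y=0$. Otherwise, draw
independent uniform signs $\zeta_0,\dots,\zeta_d$ and set
\[
x_i=\tfrac12(\zeta_i-s_i\zeta_{\pi(i)})\quad(0\le i\le d),\qquad y=-\beta x_0 .
\]
The attributes are $x_1,\dots,x_d$. This distribution is $B$-bounded. With the
convention $w_0=\beta$, the residual of $\w$ is $\sum_{i=0}^dw_ix_i$. Collecting
the coefficient of each $\zeta_{\pi(i)}$ gives
\begin{equation}\label{eq:risk}
L_\D(\w)=\frac\alpha4\sum_{i=0}^d\bigl(w_{\pi(i)}-s_iw_i\bigr)^2 .
\end{equation}

\paragraph{A good predictor exists:}
Let $v_t=\pi^t(0)$ and $e_t=(v_t,v_{t+1})$ for $t\in\mathbb Z$. Let $\Lambda$ be
the event that the cycle through $0$ has length at least $2T$. This length is
uniform on $\{1,\dots,N\}$, so $\prob[\Lambda^c]\le32R/N\le1/4$. On $\Lambda$, set
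$|w_{v_t}|=\beta(1-|t|/T)$ for $|t|<T$ and set all other weights to zero. Choose
the signs outwards from $w_0=\beta$, so that $w_{\pi(i)}$ and $s_iw_i$ never have
opposite signs. The weights on the attributes have $\ell_1$ norm
$\beta(T-1)\le B$. Exactly $2T$ terms of \eqref{eq:risk} are nonzero, and each
equals $(\beta/T)^2$. Hence
\begin{equation}\label{eq:comp}
L^\star\le\frac{\alpha\beta^2}{2T}=\frac{\alpha\beta^2}{32R}\quad\text{on }\Lambda .
\end{equation}

\paragraph{What the learner knows:}
Suppose that on a non-blank example the learner sees $(x_i)_{i\in S}$, where $S$
consists of $0$ and the requested attributes. The law of this vector depends on
$(\pi,s)$ only through the edges in $S\times S$ and their signs. Indeed, if
$i\in S$ and $\pi(i)\notin S$, then $\zeta_{\pi(i)}$ appears in no other observed
variable, so $s_i\zeta_{\pi(i)}$ acts as a fresh uniform sign.

Let $H_r$ be the union of the sets $S\times S$ over the non-blank examples of the
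first $r$ rounds, viewed as a set of cells in an $N\times N$ table. Call a row or
column \emph{heavy} if it contains at least $N/8$ cells of $H_r$. Let $G_r$ be the
union of $H_r$ with all heavy rows and columns, and let $G_0=\emptyset$. The sets
$G_r$ increase with $r$. There are at most $8|H_r|/N$ heavy rows and at most that
many heavy columns, so $|G_r|\le17|H_r|$. Therefore
\begin{equation}\label{eq:size}
\gamma:=\frac{\E|G_R|}{N^2}\le\frac{17\,\alpha m(k+1)^2}{N^2}\le\frac{17}{4096}.
\end{equation}

Let $E_r$ be the set of edges that lie in $G_r$. We say that these edges are
\emph{exposed} after round $r$. The responses of round $r$ can be simulated from
$E_r$, its signs, and independent random seeds. Let $\omega$ consist of these
seeds, the learner's random bits, and the indicators of the blank examples. It is
independent of $(\pi,s)$. Let $\mathcal H_r$ consist of $\omega$ and of
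$E_1,\dots,E_r$ with their signs.

Then $\mathcal H_{r-1}$ determines $G_r$, and $\mathcal H_R$ determines $\hat\w$.
Consequently, given $\mathcal H_r$, the permutation $\pi$ is uniform among those
whose set of edges in $G_r$ is exactly $E_r$. Given $\mathcal H_r$ and $\pi$, the
signs of the unexposed edges are uniform.

\begin{lemma}\label{lem:spread}
Condition on $\mathcal H_r$, where $|E_r|\le N/4$, and on the values of $\pi$ at
no more than $N/4$ further points. Let $U$ be the set of points that are neither
among these nor the first endpoint of an edge in $E_r$. Then for all $i\in U$ and
all $j$, the conditional probability that $\pi(i)=j$ is at most $4/N$.
\end{lemma}
\begin{proof}
We have $|U|\ge N/2$. Take a permutation $\pi$ that is consistent with the
conditioning and has $\pi(i)=j$. For each $i'\in U$, the edge $(i',\pi(i'))$ lies
outside $G_r$, so neither row $i'$ nor column $\pi(i')$ is heavy. In particular
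this holds for row $i$ and column $j$. So each of the cells $(i,\pi(i'))$ and
$(i',j)$ lies in $G_r$ only if it lies in $H_r$, and for each of the two this
happens for fewer than $N/8$ values of $i'$.

There remain at least $N/4$ points $i'\in U$, counting $i'=i$, for which both
cells lie outside $G_r$. For these, exchanging the images of $i$ and $i'$ gives a
consistent permutation. That permutation determines $i'$, as the preimage of $j$,
and hence it determines $\pi$. So there are at least $N/4$ times as many
consistent permutations as consistent permutations with $\pi(i)=j$.
\end{proof}

\paragraph{The path is discovered slowly:}
We use Lemma~\ref{lem:spread} to bound first the total number of exposed edges,
and then the number of path edges that are exposed ahead of their turn.

\begin{lemma}\label{lem:slow}
With probability at least $1/2$, the event $\Lambda$ holds and one of
$e_0,\dots,e_{2R-1}$ is not in $E_R$.
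\end{lemma}
\begin{proof}
Let $\Gamma$ be the event $|E_R|\le N/4$, and let
$X=\sum_r\mathbf 1[|E_{r-1}|\le N/4]\cdot|E_r\setminus E_{r-1}|$. Given
$\mathcal H_{r-1}$ with $|E_{r-1}|\le N/4$, a cell of $G_r\setminus G_{r-1}$ is an
edge with probability at most $4/N$. This follows from Lemma~\ref{lem:spread},
unless its row already contains an exposed edge, in which case the probability is
zero. So $\E[X]\le4\gamma N$. Since $X>N/4$ on $\Gamma^c$, we get
$\prob[\Gamma^c]\le16\gamma$.

For $0\le t<2R$, call $e_t$ \emph{early} if it is first exposed in a round at
whose start one of $e_0,\dots,e_{t-1}$ was still unexposed. On $\Lambda$, each
round exposes at most one of these $2R$ edges that is not early. So if all of them
are exposed, at least $R$ are early.

Fix $t$, a round $r$, a history $\mathcal H_{r-1}$ with $|E_{r-1}|\le N/4$, and a
cell $(i,j)\in G_r\setminus G_{r-1}$. Consider the event that $\Lambda$ holds,
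$e_t=(i,j)$, and $e_{t'}\notin E_{r-1}$ for some $0\le t'<t$. On this event take
the largest such $t'$. Following the edges of $E_{r-1}$ backwards from $i$ stops
after exactly $t-t'-1$ steps, at the point $j'=v_{t'+1}$. Thus $t'$ and $j'$ are
determined by $E_{r-1}$, $i$ and $t$.

Now reveal $v_1,\dots,v_{t+1}$ in order. This fixes at most $2R\le N/4$ values of
$\pi$. The event requires both $\pi(v_{t'})=j'$ and $\pi(v_t)=j$. It also requires
that each of $v_{t'}$ and $v_t$ belongs to the set $U$ of Lemma~\ref{lem:spread}
just before its image is revealed, because the points $v_0,\dots,v_t$ are distinct
and $e_{t'},e_t\notin E_{r-1}$. Two applications of the lemma bound the conditional
probability of the event by $16/N^2$.

Summing over cells and rounds gives
$\prob[\Lambda\cap\Gamma\cap\{e_t\text{ is early}\}]\le16\gamma$. By Markov's
inequality, the probability that $\Lambda\cap\Gamma$ holds and at least $R$ of the
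$2R$ edges are early is at most $32\gamma$. By \eqref{eq:size}, the conclusion of
the lemma fails with probability at most $1/4+48\gamma\le1/2$.
\end{proof}

\paragraph{Concluding the proof:}
Fix $\pi$ and $\mathcal H_R$ in the event of Lemma~\ref{lem:slow}, and let $e_J$,
with $0\le J<2R$, be the first unexposed edge. Then $\hat\w$ is fixed and the sign
of $e_J$ is uniform. Keep only the terms of \eqref{eq:risk} that correspond to
$e_0,\dots,e_J$, and average over that sign. This gives
\[
\E[L_\D(\hat\w)\mid\pi,\mathcal H_R]\ge
\frac\alpha4\Bigl(\sum_{t=0}^{J-1}\bigl(|\hat w_{v_t}|-|\hat w_{v_{t+1}}|\bigr)^2+|\hat w_{v_J}|^2\Bigr)
\ge\frac{\alpha\beta^2}{4(J+1)}\ge\frac{\alpha\beta^2}{8R},
\]
because the $J+1$ numbers being squared add up to $\beta$. Since the risk is
nonnegative, Lemma~\ref{lem:slow} yields
$\E[L_\D(\hat\w)\mid\Lambda]\ge\alpha\beta^2/(16R)$. Together with
\eqref{eq:comp},
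\[
\E[L_\D(\hat\w)-L^\star\mid\Lambda]\ge\frac{\alpha\beta^2}{32R}=\frac{\alpha B^2}{2^{13}R^3}.
\]
Some fixed choice of $(\pi,s)$ attains at least this average. \qed

\subsection{Proof of Theorem~\ref{thm:samples}}
We may assume $B=1$. We hide one informative attribute in each of many groups, and
apply to each group the bandit argument of \citet{ACFS02}.

\paragraph{The distribution:}
Let $s=\lceil4\sqrt{km/d}\rceil$ and $\rho=1/(2s)$. The assumptions give
$s\le5\sqrt{km/d}\le5\sqrt{d/2}\le d/4$. Form $s$ disjoint groups of
$r=\lfloor d/s\rfloor\ge\max\{4,d/(2s)\}$ attributes. Choose one special attribute
in each group, uniformly and independently. Let $\mu_i=\rho$ if $i$ is special and
$\mu_i=0$ otherwise. The target $y$ is a uniform sign and $x_i=y\xi_i$, where the
signs $\xi_i$ have means $\mu_i$ and are independent of each other and of $y$.

\paragraph{A good predictor identifies most special attributes:}
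We have $\E[y\x]=\boldsymbol\mu$ and
$\E[\x\x^\top]=\boldsymbol\mu\boldsymbol\mu^\top+\mathrm{diag}(1-\mu_i^2)\succeq\frac34I$.
The unconstrained minimizer of the risk is
$\w^\star=\boldsymbol\mu/(1+(s-1)\rho^2)$. Its nonzero entries lie in
$[2/(5s),1/(2s)]$, so $\|\w^\star\|_1\le1$ and
$L_\D(\hat\w)-L^\star\ge\frac34\|\hat\w-\w^\star\|_2^2$. Define the learner's
\emph{guess} in a group to be the first index that maximizes $\hat w_i$ there. A
group with a wrong guess contributes at least $\frac12(2/(5s))^2$ to
$\|\hat\w-\w^\star\|_2^2$.

\paragraph{Many guesses are wrong:}
Let $Q=4km/s$. Fix a group, and fix the special attributes of all other groups.
Reveal the requested values one at a time, and halt the learner without a guess if
it is about to exceed $Q$ reads in this group. Let $\prob_j$ be the law of this
process when $j$ is special, and $\prob_0$ its law when the group has no special
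attribute. Let $N_j$ count the reads of attribute $j$. By the chain rule,
\[
\KL(\prob_0\|\prob_j)=-\tfrac12\ln(1-\rho^2)\,\E_0[N_j]\le\rho^2\,\E_0[N_j].
\]
Since $\sum_jN_j\le Q$, the inequalities of Pinsker and Jensen give
\[
\frac1r\sum_j\prob_j[\text{the guess is }j]\le\frac1r+\rho\sqrt{\frac Q{2r}}
\le\frac14+\frac{\sqrt{km/d}}s\le\frac12 .
\]
Now consider the original learner. In expectation, at most $s/2$ groups are read
at most $Q$ times and guessed correctly. At most $s/4$ groups are read more than
$Q$ times. So the expected number of wrong guesses is at least $s/4$, and the
expected excess risk is at least
\[
\frac34\cdot\frac s4\cdot\frac2{25s^2}=\frac3{200s}\ge\frac3{1000}\sqrt{\frac d{km}} .
\]
Some fixed choice of the special attributes attains at least this average. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
In the stated range, $d^{-1/2}\le\sqrt{d/(km)}\le1$. For the lower bound, take the
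larger of the bounds in Theorems~\ref{thm:rounds} and~\ref{thm:samples}. If
$R>d/128$, then $R^{-3}=O(d^{-1/2})$ and Theorem~\ref{thm:samples} suffices.

For the upper bound, let $\delta=1/d$ and $\sigma=B$, so that $\ell=O(\ln d)$. If
$R<4\ell^2$, the zero vector has risk at most $B^2\le64\ell^6B^2/R^3$. Otherwise
apply Theorem~\ref{thm:upper}. The risk of its output never exceeds $4B^2$, so the
failure event adds at most $4B^2/d$ to the expectation. \qed

\end{document}
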